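# The exact convexity region of the generalized Fischer–Burmeister penalty for binary quadratic programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Binary quadratic program; Generalized Fischer–Burmeister function; Continuation method; Inflection point; Closed-form solvability

**Abstract.** A continuation method for binary quadratic programs penalizes each variable by $\psi_p(1+t,1-t)$, where $\psi_p$ is the generalized Fischer–Burmeister merit function. Chen, Li and Wu proved that for $p\ge2$ this penalty is strictly convex when $|t|>\sqrt{2^{1/3}-1}$. They left the exact region open and suspected that it has no closed form in $p$. We determine the region for every $p>1$. It is $|t|\ge t_p$, where $t_p$ is given by the unique positive root of an explicit equation, decreases strictly in $p$, and equals $\ln(4p)/(2p)+O(p^{-2})$ as $p\to\infty$. We also prove that $p\mapsto t_p$ satisfies an algebraic differential equation of order four, but cannot be obtained from rational functions by successively solving linear differential equations of any order and algebraic differential equations of order at most three. In particular, it is neither elementary nor Liouvillian. Finally, we give necessary and sufficient conditions for the penalty–barrier function to be strictly convex on the cube and on its corner boxes.

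## 1. Introduction

This paper concerns the binary quadratic program (BQP)

$$\min\ f(x):=x^TQx+c^Tx\quad\text{over}\quad x\in\{-1,1\}^n, \tag{1}$$

with $Q$ a symmetric $n\times n$ matrix and $c\in\mathbb R^n$. The problem is NP-hard. Continuation methods replace it by a sequence of smooth problems on the open cube, in which a logarithmic barrier is weakened while a penalty on nonbinary points is strengthened [7]. Pan, Tan and Jiang [9] built the penalty from the Fischer–Burmeister function. Chen, Li and Wu [3] used its generalization [4],

$$\phi_p(a,b):=\|(a,b)\|_p-(a+b),\qquad \psi_p(a,b):=\tfrac12\phi_p(a,b)^2,\qquad p>1. \tag{2}$$

Since $\phi_p(1+t,1-t)$ vanishes exactly at $t=\pm1$, they arrive at the smoothing function

$$\Phi(x,\alpha,\tau):=f(x)+\alpha\sum_{i=1}^n\psi_p(1+x_i,1-x_i)-\tau\sum_{i=1}^n\ln(1-x_i^2). \tag{3}$$

The main result of [3], Proposition 2.1 there, states that for $p\ge2$ the function $\psi_p(1+t,1-t)$ is strictly convex for $|t|>\sqrt{2^{1/3}-1}$. This constant is the inflection point for $p=2$, the case of [9]. The authors of [3] remark that the true region varies with $p$, that they could not determine it, and that a closed form may be impossible. The range $1<p<2$ occurs in their experiments but not in their convexity theorem. Later, Tsai and Chen [12] studied the geometry of the surfaces of $\phi_p$ and $\psi_p$. Li, Chang and Chen [6] examined vertical plane sections for several NCP-functions. Since the inflection points mostly could not be written down, they estimated the intervals of convexity. To our knowledge, both questions of [3] have remained open.

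We answer them as follows.

(i) For every $p>1$, the second derivative of $\psi_p(1+t,1-t)$ increases strictly on $[0,1]$, and its only zero $t_p$ there bounds the exact convexity region. The threshold decreases strictly in $p$, and we find its behavior at both ends of $(1,\infty)$ (Proposition 2.1). It follows that the conclusion of [3] holds if and only if $p\ge2$, and that its constant is optimal only for $p=2$.

(ii) The function $p\mapsto t_p$ has no closed form, even if one may repeatedly solve linear differential equations of any order and algebraic differential equations of order at most three. The number three cannot be raised (Proposition 3.1).

(iii) For every $p>1$ and every symmetric $Q$, we characterize the parameters $\alpha\ge0$, $\tau>0$ for which $\Phi$ is strictly convex on the cube or on a corner box (Proposition 4.1).

The proof of (i) compares different values of $p$ through the monotone form of l'Hôpital's rule [1], and needs no numerical estimates. The proof of (ii) uses the method of differentials of Ax [2] and Rosenlicht [11], together with differential Galois theory [13]. Rosenlicht [10] used differential algebra to rule out explicit solutions of transcendental equations, and Jaoui and Kirby [5] give a recent general study of functions defined by exponential equations. Excluding chains of simpler differential equations is an idea from the theory of the Painlevé equations; see Nishioka [8].

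## 2. Exact convexity region based on the $\phi_p$ function

For $p>1$ and $t\in\mathbb R$, put

$$N_p(t):=\big(|1+t|^p+|1-t|^p\big)^{1/p},\qquad u_p:=N_p-2,\qquad h_p:=\tfrac12u_p^2 .$$

Thus $u_p(t)=\phi_p(1+t,1-t)$ and $h_p(t)=\psi_p(1+t,1-t)$. To describe the limit $p\downarrow1$, we define separately on $[-1,1]$

$$u_1(t):=\tfrac12\big[(1+t)\ln(1+t)+(1-t)\ln(1-t)\big]-\ln2,\qquad h_1:=\tfrac12u_1^2 .$$

All these functions are even, and $u_p(\pm1)=0$ for all $p\ge1$. In this section, primes denote derivatives in $t$. Three lemmas precede the main proposition.

**Lemma 2.1.** *Let $t=\tanh s$ with $s\in\mathbb R$.*

*(a) For $p>1$, with $C:=2\cosh ps$,*

$$N_p=\frac{C^{1/p}}{\cosh s},\qquad u_p'=2C^{\frac1p-1}\sinh((p-1)s),\qquad u_p''=4(p-1)C^{\frac1p-2}\cosh^3s. \tag{4}$$

*Moreover, $h_p''=2u_p''\,\big(G(p,s)-1\big)$, where*

$$G(p,s):=\frac{(2\cosh ps)^{1/p}\big[\sinh^2((p-1)s)+(p-1)\cosh^2s\big]}{2(p-1)\cosh^3s}. \tag{5}$$

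*(b) We have $u_1=s\tanh s-\ln(2\cosh s)$, $u_1'=s$ and $u_1''=\cosh^2s$.*

*(c) For all $p\ge1$,*

$$\frac{d}{ds}\ln u_p''=3\tanh s-(2p-1)\tanh ps. \tag{6}$$

**Proof.** For $p>1$ and $|t|<1$, we have $u_p'=N_p^{1-p}[(1+t)^{p-1}-(1-t)^{p-1}]$. Differentiating again, and doing the same for $|t|>1$, gives

$$u_p''(t)=4(p-1)\,|1-t^2|^{p-2}N_p(t)^{1-2p}\qquad(t\ne\pm1). \tag{7}$$

The substitution $1\pm t=e^{\pm s}/\cosh s$ yields (4) and (b). Formula (5) follows from (4) and $h_p''=(u_p')^2+(N_p-2)u_p''$. Taking logarithmic derivatives gives (c). □

In particular, for all $p\ge1$ we have $u_p<0$, $u_p'>0$ and $u_p''>0$ on $(0,1)$.

**Lemma 2.2.** *If $1\le p<q$, then on $(0,1)$*

$$\frac{u_q'}{u_q''}>\frac{u_p'}{u_p''}\qquad\text{and}\qquad\frac{u_q'}{-u_q}>\frac{u_p'}{-u_p}. \tag{8}$$

**Proof.** For $s>0$, the right side of (6) decreases strictly in $p$. Hence $u_q''/u_p''$ decreases strictly on $[0,1)$. Since $u_p'(0)=u_q'(0)=0$,

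$$u_q'(t)=\int_0^t\frac{u_q''}{u_p''}\,u_p''>\frac{u_q''(t)}{u_p''(t)}\,u_p'(t).$$

This is the first inequality. It also says that $u_q'/u_p'$ has a negative logarithmic derivative. Since $u_p(1)=u_q(1)=0$, we get

$$-u_q(t)=\int_t^1\frac{u_q'}{u_p'}\,u_p'<\frac{u_q'(t)}{u_p'(t)}\,\big(-u_p(t)\big),$$

which is the second inequality. □

**Lemma 2.3.** *For every $p\ge1$, we have $h_p'''>0$ on $(0,1)$.*

**Proof.** Let $t=\tanh s$ with $s>0$, and put $w=e^{-2s}$. Then

$$-u_1=\ln(1+w)+\frac{2sw}{1+w},\qquad \sinh2s=\frac{1-w^2}{2w}.$$

From $\ln(1+w)<w$ and $1-w^2<4s$ we obtain

$$-u_1\sinh2s<\frac{1-w^2}{2}+s(1-w)<3s. \tag{9}$$

Now we use, in turn, (6) with $ds/dt=\cosh^2s$, then (9), then Lemma 2.2:

$$\frac{u_p'''}{u_p''}\le2\cosh^2s\tanh s=\sinh2s<\frac{3u_1'}{-u_1}\le\frac{3u_p'}{-u_p}.$$

Therefore $h_p'''=3u_p'u_p''+u_pu_p'''>0$. □

By Lemma 2.1(b), $h_1''=s^2+u_1\cosh^2s$. This equals $-\ln2$ at $s=0$, and by (9) it tends to $+\infty$ as $s\to\infty$. So $h_1''$ has exactly one zero $t_1\in(0,1)$. Explicitly, $t_1=\tanh s_1\approx0.725$, where $s_1$ is the positive root of

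$$s^2=\cosh^2s\,\big[\ln(2\cosh s)-s\tanh s\big].$$

**Proposition 2.1.** *For $p>1$, put $\kappa_p:=(p-1)2^{1/p}(2-2^{1/p})$. The following statements hold.*

*(a) The function $u_p$ is strictly convex on $\mathbb R$, and $h_p\in C^2(\mathbb R)$. The function $h_p''$ increases strictly on $[0,1]$ from $-\kappa_p$ to $1$, and it is positive on $[1,\infty)$.*

*(b) The equation $G(p,s)=1$ has a unique positive root $s_p$. With $t_p:=\tanh s_p$, the function $\psi_p(1+t,1-t)$ is strictly concave on $[-t_p,t_p]$ and strictly convex on each of $(-\infty,-t_p]$ and $[t_p,\infty)$.*

*(c) The map $p\mapsto t_p$ is a real analytic, strictly decreasing bijection from $(1,\infty)$ onto $(0,t_1)$, and $t_2=\sqrt{2^{1/3}-1}$.*

*(d) As $p\to\infty$,*

$$t_p=\frac{\ln(4p)}{2p}+O(p^{-2}).$$

**Proof.** (a) The function $u_p$ is $C^1$ on $\mathbb R$, and $u_p''>0$ away from $\pm1$ by (7). So it is strictly convex. As $t\to1$, we have $u_p'\to1$ and $u_pu_p''=O(|1-t|^{p-1})$, so that $h_p''\to1$. Since $h_p'$ is continuous, $h_p$ is $C^2$ and $h_p''(1)=1$. Formula (4) gives $h_p''(0)=-\kappa_p$, and Lemma 2.3 gives the monotonicity. For $t>1$, both $u_p$ and $u_p''$ are positive, hence so is $h_p''=(u_p')^2+u_pu_p''$.

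(b) This follows from (a), the evenness of $h_p$, and the identity $h_p''=2u_p''(G-1)$.

(c) Differentiating the last identity at its zero and using Lemma 2.3, we find

$$\partial_sG(p,s_p)>0. \tag{10}$$

So $s_p$ is analytic in $p$ by the implicit function theorem. On $(0,1)$, for all $p\ge1$,

$$h_p''=(-u_p)\,u_p''\left(\frac{u_p'}{u_p''}\cdot\frac{u_p'}{-u_p}-1\right).$$

If $1\le p<q$, Lemma 2.2 therefore gives $h_q''(t_p)>0$. This means that $t_q<t_p$.

Next, fix $t\in(0,t_1)$. By Lemma 2.1, as $p\downarrow1$,

$$\frac{(u_p,u_p',u_p'')}{p-1}\to2\,(u_1,u_1',u_1''),\qquad\text{so}\qquad\frac{h_p''(t)}{(p-1)^2}\to4h_1''(t)<0 .$$

Hence $t_p>t$ for $p$ close to $1$, and so $t_p\to t_1$. The limit $t_p\to0$ as $p\to\infty$ follows from (d). Finally, $G(2,s)^2=(1+t^2)^3/2$, which gives $t_2$.

(d) Write $s=s_p$, $w=e^{-2s}$ and $m=p-1$. The equation $G=1$ reads

$$\sinh^2(ms)=m\cosh^2s\,\Big[(1+w)(1+w^p)^{-1/p}-1\Big]. \tag{11}$$

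The bracket is less than $w$, and $w\cosh^2s=(1+w)^2/4<1$. Hence $\sinh(ms)<\sqrt m$, so $s=O(p^{-1}\ln p)$. It follows that $w$, $\cosh s$ and the bracket all tend to $1$. Thus $\sinh^2(ms)\sim m$, and $w^p\le w^m=O(p^{-1})$. Consequently:

- the bracket equals $w(1+O(p^{-2}))$;
- $\cosh^2s=1+O(p^{-1})$;
- $\sinh^2(ms)=\frac14w^{-m}(1+O(p^{-1}))$.

Substituting these into (11) gives $w^{-p}=4p(1+O(p^{-1}))$, that is, $2ps=\ln(4p)+O(p^{-1})$. Since $\tanh s=s+O(s^3)$, the claim follows. □

For $p>2$, the convexity region is thus strictly larger than the one in [3], and the concave interval shrinks to a point as $p\to\infty$. For $1<p<2$, the penalty is strictly concave on $[t_2,t_p]$, so the conclusion of [3] fails. The smallest threshold that works for all $p>1$ at once is $t_1$.

## 3. Nonexistence of a closed form for the threshold

We now regard $t_p$ as a function of $p$, and primes denote $d/dp$. Let $U\subset\mathbb C$ be a small disc centered at a point of $(1,\infty)$, and let $M$ be the field of meromorphic functions on $U$. Its field of constants is $\mathbb C$. We may always replace $U$ by a smaller disc with real center.

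Call an extension $L\subset E$ of differential subfields of $M$ *admissible* if one of the following holds.

(A) The transcendence degree of $E$ over $L$ is at most $3$.

(B) $E$ is generated over $L$, as a differential field, by a fundamental system of solutions of a homogeneous linear differential equation with coefficients in $L$.

We say that a function *has a closed form* if, on some such disc, it belongs to the last field of a finite chain of admissible extensions starting from $\mathbb C(p)$.

Adjoining a solution of an algebraic differential equation of order at most three is an extension of type (A). Also, suppose that $g$ satisfies such an equation, or a linear one, with rational coefficients. If $v\in L$ is nonconstant, then $g\circ v$ satisfies an equation of the same kind over $L$. The definition therefore covers all finite expressions built from:

- algebraic functions, exponentials, logarithms and antiderivatives;
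- the Lambert $W$ function;
- elliptic functions, Painlevé transcendents, Bessel functions and generalized hypergeometric functions, all with fixed parameters.

It does not cover functions, such as $\Gamma$, that satisfy no algebraic differential equation.

On a small enough disc, the functions

$$z_1:=s_p,\quad z_2:=pz_1,\quad z_3:=\frac{\ln(2\cosh ps_p)}{p},\quad z_4:=pz_3,\qquad y_i:=e^{z_i}\quad(1\le i\le4)$$

are holomorphic. They satisfy

$$y_4=y_2+y_2^{-1},\qquad y_3=R(y_1,y_2), \tag{12}$$

where the second relation is the equation $G=1$ and

$$R(X,Y):=\frac{(p-1)(X^2+1)^3}{X\big[(Y-X^2/Y)^2+(p-1)(X^2+1)^2\big]}. \tag{13}$$

Hence the field $F:=\mathbb C(p,z_1,z_3,y_1,y_2)$ contains all eight functions. It also contains $t_p=(y_1^2-1)/(y_1^2+1)$ and

$$T:=\frac{y_2^2-1}{y_2^2+1},\qquad A:=\frac{X\,\partial_XR}{R}(y_1,y_2),\qquad B:=\frac{Y\,\partial_YR}{R}(y_1,y_2).$$

Every derivation $\delta$ that is defined on $F$ and vanishes on $\mathbb C(p)$ satisfies

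$$\delta z_2=p\,\delta z_1,\quad\delta z_4=p\,\delta z_3,\quad\frac{\delta y_4}{y_4}=T\frac{\delta y_2}{y_2},\quad\frac{\delta y_3}{y_3}=A\frac{\delta y_1}{y_1}+B\frac{\delta y_2}{y_2}. \tag{14}$$

**Lemma 3.1.**

*(a) We have $\Delta:=T-A-pB\ne0$, and $F$ is closed under $d/dp$.*

*(b) The function $z_1$ is transcendental over $\mathbb C(p)$, and $T\notin\mathbb C$.*

*(c) If $y_1$ is transcendental over a field $K$ with $\mathbb C(p,y_2)\subset K\subset M$, then $A\notin\mathbb C$.*

**Proof.** (a) We have $\ln G(p,s)=p^{-1}\ln(2\cosh ps)-\ln R(e^s,e^{ps})$. So $\Delta=\partial_s\ln G(p,s_p)$, which is nonzero by (10). The same formula shows that $\partial_p\ln G(p,s_p)\in F$. Implicit differentiation gives $z_1'\in F$, and hence $z_2'\in F$. Then $y_i'=z_i'y_i$ for $i=1,2$ and $z_3'=(Tz_2'-z_3)/p$ also lie in $F$.

(b) An algebraic relation on $U$ would persist on $(1,\infty)$ by analyticity. A nonzero algebraic function is asymptotic at infinity to a constant times a rational power of $p$, whereas $s_p\sim(\ln p)/(2p)$. This proves the first claim. If $T=\tanh ps_p$ were constant, then $ps_p$ would be constant, contradicting the first claim.

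(c) With $Y=y_2$, the bracket in (13) is a polynomial in $X$ of degree at most four. It is nonzero, since it is positive at $X=y_1$ for real $p$. The numerator has triple zeros at both $X=i$ and $X=-i$, so $R(X,y_2)$ vanishes at one or both of these points. There $X\partial_XR/R$ has a pole, so it is a nonconstant element of $K(X)$. Its value at the transcendental element $y_1$ therefore lies outside $K$. □

For a differential field $L$ with $\mathbb C(p)\subset L\subset M$, put

$$r(L):=\operatorname{tr.deg}(LF/L)\le4 .$$

Let $d:M\to\Omega_{M/L}$ be the universal $L$-derivation. Recall that elements of $M$ are algebraically independent over $L$ exactly when their differentials are linearly independent over $M$. Set $\eta_i:=dy_i/y_i$ and

$$\Lambda:=\Big\{c\in\mathbb C^4:\ \sum_{i=1}^4c_i(\eta_i-dz_i)=0\Big\}.$$

**Lemma 3.2** (Ax, Rosenlicht).

*(a) We have $\dim_{\mathbb C}\Lambda\ge4-r(L)$.*

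*(b) Every $c\in\Lambda$ satisfies $\sum c_i\,dz_i=0$ and $\sum c_i\eta_i=0$.*

**Proof.** (a) We use [11, Theorem 1] in the following form. Suppose that $L\subset M$ have the same constants, and that $k$ pairs $(y_i,z_i)$ satisfy $y_i'/y_i-z_i'\in L$. Then either these pairs generate a field of transcendence degree at least $k$ over $L$, or the $k$ forms $dy_i/y_i-dz_i$ are linearly dependent over the constants. In our case, any $r(L)+1$ of the four forms are therefore dependent over $\mathbb C$.

(b) By [11, Proposition 4], if $\beta_j\in L$ are linearly independent over $\mathbb Q$ and $\sum\beta_j\,dv_j/v_j+dv=0$, then $v$ and all $v_j$ are algebraic over $L$. Write $c_i=\sum_jn_{ij}\beta_j$ with integers $n_{ij}$ and $\mathbb Q$-independent $\beta_j\in\mathbb C$. Apply the result with $v_j=\prod_iy_i^{n_{ij}}$ and $v=-\sum c_iz_i$. It gives $dv=0$, and both identities follow. □

The next lemma is the key step. It shows that no differential field captures only part of the transcendence of $F$.

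**Lemma 3.3.** *For every differential field $L$ with $\mathbb C(p)\subset L\subset M$, either $r(L)=0$ or $r(L)=4$.*

**Proof.** Suppose that $r:=r(L)\le3$. Let $r_z$ and $r_y$ be the transcendence degrees over $L$ of $L(z_1,z_3)$ and $L(y_1,y_2)$, so that $r\le r_z+r_y$. By Lemma 3.2(b) and (14), every $c\in\Lambda$ satisfies

$$(c_1+c_2p)\,dz_1+(c_3+c_4p)\,dz_3=0, \tag{15}$$

$$(c_1+c_3A)\,\eta_1+(c_2+c_3B+c_4T)\,\eta_2=0. \tag{16}$$

Step (1): *We have $r_z\le1$, $r_y\le1$ and $\dim\Lambda\ge2$.* By Lemma 3.2(a), there is a nonzero $c\in\Lambda$. Relation (15) is then nontrivial, so $r_z\le1$. If $r_y=2$, both coefficients in (16) vanish. Lemma 3.1(c) then gives $c_1=c_3=0$, and Lemma 3.1(b) gives $c_2=c_4=0$, a contradiction. Thus $r\le2$, and so $\dim\Lambda\ge2$.

Step (2): *If $\Lambda$ contains nonzero vectors $(0,a,0,b)$ and $(\tilde a,0,\tilde b,0)$, then $r_y=0$.* The first vector gives $(a+bT)\eta_2=0$. So $\eta_2=0$, that is, $y_2$ is algebraic over $L$. The second vector then gives $(\tilde a+\tilde bA)\eta_1=0$. If $\eta_1\ne0$, then $y_1$ is transcendental over $L(y_2)$, and $\tilde a+\tilde bA\neq0$ by Lemma 3.1(c). This is impossible, so $\eta_1=0$.

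Step (3): *We have $r_z=0$.* Suppose that $r_z=1$. The $M$-linear relations between $dz_1$ and $dz_3$ then form a line. By (15), there are coprime polynomials $a,b\in\mathbb C[p]$ such that every $c\in\Lambda$ satisfies

$$(c_1+c_2p,\ c_3+c_4p)=g\cdot(a,b)\quad\text{for some }g\in\mathbb C[p].$$

The left side has degree at most one, and $\dim\Lambda\ge2$. Hence $a$ and $b$ are constants, and $\Lambda$ is exactly the plane spanned by $(a,0,b,0)$ and $(0,a,0,b)$. Step (2) gives $r_y=0$, so $r\le1$. But then $\dim\Lambda\ge3$, a contradiction.

Steps (1) and (3) give $r\le1$, so $\dim\Lambda\ge3$. Hence $\Lambda$ meets each of the planes $\{c_1=c_3=0\}$ and $\{c_2=c_4=0\}$ nontrivially. By Step (2), $r_y=0$. Thus $r=0$. □

**Lemma 3.4.** *If $L\supset\mathbb C(p)$, $r(L)=4$ and $L\subset E$ is admissible, then $r(E)=4$.*

**Proof.** For type (A), we have $r(E)\ge4-3>0$, and Lemma 3.3 applies.

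For type (B), $E/L$ is a Picard–Vessiot extension. We use the following standard facts [13, Chapter 1].

- Its Galois group $\mathcal G$ is a linear algebraic group over $\mathbb C$. The Lie algebra $\mathfrak g$ of $\mathcal G$ consists of the $L$-linear derivations of $E$ that commute with $d/dp$.
- Closed subgroups correspond to intermediate differential fields. For a closed normal subgroup $\mathcal H$, the fixed field $E^{\mathcal H}$ is Picard–Vessiot over $L$ with group $\mathcal G/\mathcal H$.
- A Picard–Vessiot extension whose group has a solvable identity component is Liouvillian. In particular, it is reached by finitely many differential extensions of transcendence degree at most one.

Suppose that $r(E)\neq4$. By Lemma 3.3, $EF$ is algebraic over $E$. Each $\delta\in\mathfrak g$ then extends uniquely to $EF$. By uniqueness, the extensions respect brackets and commute with $d/dp$. Put

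$$\omega_i(\delta):=\frac{\delta y_i}{y_i}-\delta z_i .$$

Since $\omega_i(\delta)'=\delta(y_i'/y_i-z_i')=0$, we have $\omega_i(\delta)\in\mathbb C$. Therefore

$$\omega_i([\delta,\varepsilon])=\delta\,\omega_i(\varepsilon)-\varepsilon\,\omega_i(\delta)=0\qquad(\delta,\varepsilon\in\mathfrak g).$$

So every $\theta\in[\mathfrak g,\mathfrak g]$ satisfies $\theta y_i/y_i=\theta z_i$ for all $i$. With (14), this gives both $\theta z_3=T\,\theta z_1$ and $\theta z_3=(A+pB)\,\theta z_1$. As $\Delta\ne0$, we get $\theta z_1=0$, and hence $\theta$ vanishes on $F$.

Let $E_0\subset E$ be the common kernel of $[\mathfrak g,\mathfrak g]$. It is a differential field containing $L$. Take $v\in F$, with monic minimal polynomial $P$ over $E$. Applying $\theta$ to $P(v)=0$ gives a relation of lower degree, so $\theta$ kills the coefficients of $P$. Thus $F$ is algebraic over $E_0$.

The Lie algebra of $\operatorname{Gal}(E/E_0)$ contains $[\mathfrak g,\mathfrak g]$. So this group contains the connected group $\mathcal H:=[\mathcal G^0,\mathcal G^0]$, where $\mathcal G^0$ is the identity component of $\mathcal G$. Hence $E_0\subset E^{\mathcal H}$ and $r(E^{\mathcal H})=0$. On the other hand, $\mathcal H$ is normal in $\mathcal G$, and $\mathcal G/\mathcal H$ has a commutative identity component. So $E^{\mathcal H}$ is reached from $L$ by extensions of type (A), which gives $r(E^{\mathcal H})=4$. This is a contradiction. □

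**Proposition 3.1.** *The threshold function $p\mapsto t_p$ has the following properties.*

*(a) It has no closed form, in the sense defined above, on any open subinterval of $(1,\infty)$.*

*(b) It satisfies an algebraic differential equation of order four over $\mathbb C(p)$, and none of lower order.*

**Proof.** (a) Lemmas 3.1(b) and 3.3 give $r(\mathbb C(p))=4$. By Lemma 3.4, $r(K)=4$ for every field $K$ in an admissible chain. Suppose that $t_p$ lies in such a field. Adjoin $z_1,y_1,y_2,z_4$ in this order. The equations

$$z_1'=\frac{t_p'}{1-t_p^2},\qquad y_1'=z_1'y_1,\qquad y_2'=z_2'y_2,\qquad z_4'=Tz_2'$$

show that each step is of type (A). The last field contains $F$, so it has $r=0$, a contradiction.

(b) By Lemma 3.1(a), the five functions $t_p,t_p',\dots,t_p^{(4)}$ lie in $F$, which has transcendence degree four over $\mathbb C(p)$. They are therefore algebraically dependent over $\mathbb C(p)$. An equation of lower order would contradict (a). □

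## 4. Convexity in the global continuation algorithm for BQP

We return to the function (3), and primes again denote derivatives in $t$. Let $\lambda$ be the smallest eigenvalue of $Q$. For $\alpha\ge0$ and $\tau>0$, define

$$g(t):=2\lambda+\alpha h_p''(t)+\frac{2\tau(1+t^2)}{(1-t^2)^2}. \tag{17}$$

By Proposition 2.1(a), $g$ is even and increases strictly to $+\infty$ on $[0,1)$. For a vertex $\xi\in\{-1,1\}^n$ and $\rho\in[0,1)$, define the corner box

$$D_\xi(\rho):=\{x\in\mathbb R^n:\ \rho<\xi_ix_i<1,\ i=1,\dots,n\}.$$

**Proposition 4.1.** *Let $p>1$, $\alpha\ge0$ and $\xi\in\{-1,1\}^n$, and put $\hat\tau:=\frac12\kappa_p\alpha-\lambda$.*

*(a) For $\tau>0$, the function $\Phi(\cdot,\alpha,\tau)$ is strictly convex on $(-1,1)^n$ if $\tau\ge\hat\tau$, and is not convex there if $\tau<\hat\tau$.*

*(b) If $0<\tau<\hat\tau$, then $g$ has a unique zero $\rho^*\in(0,1)$. The function $\Phi(\cdot,\alpha,\tau)$ is strictly convex on $D_\xi(\rho)$ if $\rho\ge\rho^*$, and is not convex there if $\rho<\rho^*$.*

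*(c) Suppose that $\lambda<0$. Then $\Phi(\cdot,\alpha,\tau)$ is strictly convex on $D_\xi(\rho)$ for every $\tau>0$ if and only if*

$$\rho>t_p\qquad\text{and}\qquad\alpha\ge\frac{-2\lambda}{h_p''(\rho)}.$$

**Proof.** The Hessian of $\Phi$ is

$$\nabla^2_{xx}\Phi=2(Q-\lambda I)+\operatorname{diag}\big(g(x_1),\dots,g(x_n)\big).$$

Its first term is positive semidefinite and singular. So if $g(t)<0$, the Hessian at $x=t\xi$ has the negative eigenvalue $g(t)$.

(a) We have $g(0)=2(\tau-\hat\tau)$. If $g(0)<0$, convexity fails at the origin. Suppose that $g(0)\ge0$. Along a segment with direction $v\ne0$, the second derivative of $\Phi$ is at least $\sum_ig(x_i)v_i^2$. This sum is positive except at one point at most, which gives strict convexity.

(b) Here $g(0)<0$, so $\rho^*$ exists and is unique. If $\rho\ge\rho^*$, the Hessian is positive definite on $D_\xi(\rho)$. If $\rho<\rho^*$, convexity fails at $t\xi$ for any $t\in(\rho,\rho^*)$.

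(c) By (a) and (b), strict convexity on $D_\xi(\rho)$ is equivalent to $g(\rho)\ge0$. This holds for every $\tau>0$ exactly when $2\lambda+\alpha h_p''(\rho)\ge0$. Since $\lambda<0$, that is the stated condition. □

Proposition 4.1 sharpens [3, Proposition 3.1] and makes two points in it precise. First, the barrier threshold must depend on $\alpha$. Second, when $\lambda<0$, the radius $\sqrt{2^{1/3}-1}$ works uniformly in $\tau$ only for $p>2$. For $p=2$ a larger radius is needed, such as the value $0.51$ that appears in the proof in [3].

The algorithm of [3, 9] minimizes $\Phi(\cdot,\alpha_k,\tau_k)$ for increasing $\alpha_k$ and decreasing $\tau_k$. We can now describe the convexity of its subproblems.

**Proposition 4.2.** *Let $p>1$, and let $\alpha_k\to\infty$ and $\tau_k\to0$ be positive sequences. The $k$th subproblem is convex on $(-1,1)^n$ exactly when $\tau_k\ge\frac12\kappa_p\alpha_k-\lambda$, which happens for only finitely many $k$. For the remaining $k$, the radii $\rho_k^*$ of Proposition 4.1(b) satisfy*

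$$\rho_k^*=t_p-\frac{2\lambda}{h_p'''(t_p)\,\alpha_k}+o(\alpha_k^{-1}).$$

**Proof.** The first statement follows from Proposition 4.1(a) and $\kappa_p>0$. Let $g_k$ be the function (17) at step $k$. For each $t\in[0,1)$, we have $g_k(t)/\alpha_k\to h_p''(t)$. By monotonicity, $\rho_k^*\to t_p$. The equation $g_k(\rho_k^*)=0$ then gives $\alpha_kh_p''(\rho_k^*)\to-2\lambda$. Since $h_p''(t_p)=0$ and $h_p'''(t_p)>0$, the mean value theorem gives the expansion. □

These results concern the convexity of the subproblems. They do not assert that the algorithm finds a global solution of (1).

## 5. Numerical values

Table 1 lists rounded values of $t_p$, obtained by solving $G(p,s)=1$ numerically, for the exponents tested in [3]. The values are illustrative, and no proof above depends on them. For comparison, the threshold in [3] is about $0.510$ for all $p\ge2$.

**Table 1.** The exact threshold, its asymptotic approximation and the constant $\kappa_p$.

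| $p$ | 1.1 | 2 | 4 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|---|---|
| $t_p$ | 0.693 | 0.510 | 0.339 | 0.293 | 0.182 | 0.109 | 0.053 | 0.030 |
| $\ln(4p)/(2p)$ | 0.673 | 0.520 | 0.347 | 0.300 | 0.184 | 0.110 | 0.053 | 0.030 |
| $\kappa_p$ | 0.023 | 0.828 | 2.893 | 3.912 | 8.954 | 18.976 | 48.990 | 98.995 |

The table shows a trade-off. A large $p$ widens the region in which the penalty is convex. However, $\kappa_p\sim p$, so by Proposition 4.1(a) it also requires a stronger barrier to keep $\Phi$ convex on the whole cube.
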